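# Pooling Across Zones Replaces Model Convergence in Prediction-Powered Yield Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Area-based crop insurance requires an average yield, with a margin of error, for each of many small zones. Li et al. (2025) obtain these by combining crop cuts with field photos through prediction-powered inference (PPI). Their central limit theorem requires the photo models to converge, the regression coefficients to converge, and each zone to be large. We show that convergence is needed only in a weighted sense, where a photo is weighted by how well it identifies its zone and a zone by its share of its study region. Their theorem is a special case. When photos rarely identify their zone and regions contain many zones, our condition holds for every learning algorithm, however unstable. Under second moment and nondegeneracy assumptions, the estimates are then asymptotically normal with the oracle variance in all but a vanishing fraction of zones. We prove that both conditions on the zones are also necessary for this algorithm-free guarantee. Even when zone sizes stay bounded, the estimates behave asymptotically as if the models had been trained on separate data.

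## 1 Introduction

An area-based insurer pays out according to the average yield in a zone, so it must measure that average in hundreds of zones each season. Crop cuts are reliable but expensive. Field photos are cheap, but yields predicted from them can be biased. Prediction-powered inference (Angelopoulos et al. 2023a,b) combines the two while correcting this bias.

Li et al. (2025) developed such a procedure for rice and maize. They cross-fit a neural network on photos pooled across zones, recalibrate it by a regression within each study region, and compute a PPI++ estimate in each zone. Their Theorem 1 gives asymptotic normality with an oracle variance, provided that the networks and regression coefficients have nonrandom limits and the zone size diverges. These hypotheses are hard to justify. Two training runs of a network need not agree, and the zones in their data average fewer than 50 crop cuts. The number of zones, on the other hand, reaches 342 in a single country and year.

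Convergence or stability assumptions are standard in the theory of cross-fitting (Chernozhukov et al. 2018, 2026; Bayle et al. 2020; Zrnic and Candès 2024). The closest attempt to relax them is by Fava (2026). He allows models with no limit, but requires a rate of mean-square stability and a locality property of the learner, and corrects the variance for correlation between folds. Alternatively, one can change the procedure, by training sequentially (Luedtke and van der Laan 2016) or by withholding the target group from training (Emmenegger, Stahler, and Podimata 2026). Li and Ignatiadis (2025) study shrinkage across many groups with a pretrained predictor.

We keep the procedure of Li et al. and show that pooling can replace assumptions on the learner. A model invalidates the inference in a zone by responding to that zone's own sampling noise. At prediction time, however, it sees only a photo. If that photo could have come from many zones, the model cannot respond to all of them at once. We turn this observation into a theorem that contains the theorem of Li et al., and we prove a converse.

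Sections 2 and 3 set up the data and estimators. Section 4 gives our assumptions, Section 5 states the results, and Section 6 discusses their limits. All proofs are in the appendices.

## 2 Data and notation

Zone $j\in\{1,\dots,J\}$ has $n_j$ labeled fields and $N_j$ unlabeled fields, and $\rho_j=n_j/N_j$. A field $O=(Y,V,X)$ consists of a yield, a photo in a standard Borel space, and a covariate vector. Yields of unlabeled fields are not observed. All fields are independent, and those in zone $j$ have law $P_j$. The estimand is $\theta_j=P_jY$. The zones are divided into $R$ nonempty study regions, with zone $j$ in region $r(j)$.

The $n_j\ge K$ labeled fields of each zone are split into $K\ge2$ folds whose sizes differ by at most one. We treat the split as fixed. The folds form *blocks* $1,\dots,K$, and the unlabeled fields form block $0$. Block $k$ of zone $j$ has size $m_{jk}$ and empirical law $\mathbb P_{jk}$. We write
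$$\mathbb G_{jk}=\sqrt{m_{jk}}\,(\mathbb P_{jk}-P_j),\qquad w_{jk}=m_{jk}/n_j .$$
The operators $P_j$, $\mathrm{Var}_j$ and $\mathrm{Cov}_j$ integrate over a new field, holding fitted quantities fixed.

Limits are taken along a sequence of problems. Only $K$ and the dimensions of the covariates and predictions are fixed. Throughout, $Z$ is a uniformly random zone, independent of everything else. For random vectors, $d_{\rm BL}(U,U')$ is the supremum of $|\mathbb E\varphi(U)-\mathbb E\varphi(U')|$ over 1-Lipschitz functions with $|\varphi|\le1$.

## 3 Prediction-powered inference

For $k=1,\dots,K$, the photo model $\hat g_k$ is the output of any measurable algorithm applied to an independent random seed and to the labeled fields of all zones outside fold $k$. The algorithm may use zone identifiers, but $\hat g_k$ takes only a photo as input. Unlabeled photos are scored by $\hat g_0=K^{-1}\sum_{k=1}^K\hat g_k$.

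The slope vector $\hat\beta_r$ of region $r$ is any measurable function of all the data and the seed. The control functions and the estimator are
$$f_{jk}=\hat\beta_{r(j)}^\top(\hat g_k(V),X),\qquad
\hat\theta_j=\sum_{k=1}^K w_{jk}\mathbb P_{jk}(Y-\hat\lambda_jf_{jk})+\hat\lambda_j\mathbb P_{j0}f_{j0}.$$
An intercept would cancel, so we omit it.

If the control functions and the coefficient $\lambda$ were fixed in advance, the variance of $\sqrt{n_j}\,\hat\theta_j$ would be the *oracle variance*
$$\sigma_j^2(\lambda)=\sum_{k=1}^Kw_{jk}\mathrm{Var}_j(Y-\lambda f_{jk})+\rho_j\lambda^2\mathrm{Var}_j(f_{j0})
=\mathrm{Var}_j(Y)-2\lambda c_j+\lambda^2d_j,$$
where
$$c_j=\sum_{k=1}^Kw_{jk}\mathrm{Cov}_j(Y,f_{jk}),\qquad d_j=\sum_{k=1}^Kw_{jk}\mathrm{Var}_j(f_{jk})+\rho_j\mathrm{Var}_j(f_{j0}).$$
Replacing $P_j$ by $\mathbb P_{jk}$ in the term for block $k$ defines $\hat\sigma_j^2(\lambda)$, $\hat c_j$ and $\hat d_j$.

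Our results cover two choices of $\hat\lambda_j$.

- The *pooled* coefficient is $N_j/(n_j+N_j)$ times the sample covariance of yields and control values over labeled fields, divided by the sample variance of control values over all fields. With LASSO slopes, this gives the point estimate in Algorithm 3 of Li et al.
- The *foldwise* coefficient is $\hat c_j/\hat d_j$, which minimizes $\hat\sigma_j^2(\lambda)$.

In either case, $\lambda_j$ denotes the same expression with every $\mathbb P_{jk}$ replaced by $P_j$. Ratios with zero denominator are set to zero. We put $\hat\sigma_j^2=\hat\sigma_j^2(\hat\lambda_j)$ and
$$H_j=\big(\sqrt{n_j}(\hat\theta_j-\theta_j),\ \hat\lambda_j,\ \hat\sigma_j^2\big),\qquad T_j=\sqrt{n_j}(\hat\theta_j-\theta_j)/\hat\sigma_j .$$

As a benchmark, suppose we keep the fitted $\hat g_k$ and $\hat\beta_r$, draw a fresh independent dataset with the same block sizes, and recompute $H_j$ and $T_j$. We mark these *fresh-sample* quantities with primes. They involve no reuse of training data.

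## 4 Photo models and control functions

Our first assumption concerns moments and nondegeneracy. Let $\xi=(Y,X,\hat g_1(V),\dots,\hat g_K(V))$.

**Assumption 1.** The ratios $\rho_j$ lie in a fixed compact subset of $(0,\infty)$. The slope $\hat\beta_{r(Z)}$ is bounded in probability, and $\hat d_Z$ is bounded away from zero in probability. Almost surely $P_j|\xi|^2<\infty$ for all $j$, and
$$\lim_{M\to\infty}\limsup\ \mathbb E\min\big\{1,\ P_Z\big(|\xi|^2\mathbf 1\{|\xi|>M\}\big)\big\}=0 .$$

The moment condition is automatic when yields, covariates and predictions are uniformly bounded.

Next let $Q_j$ be the law of a photo in zone $j$, and define
$$\bar Q=\frac1J\sum_jQ_j,\qquad \pi_j=\frac1J\frac{dQ_j}{d\bar Q},\qquad \kappa(v)=\sum_j\pi_j(v)^2\in[1/J,\,1].$$
Here $\pi_j(v)$ is the posterior probability that photo $v$ came from zone $j$ under a uniform prior. If $a=\int\max_j\pi_j\,d\bar Q$ is the best possible accuracy in guessing the zone from a photo, then $a^2\le\int\kappa\,d\bar Q\le a$.

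**Assumption 2.** There are nonrandom functions $g_k$ and vectors $b_r$, which may change along the sequence, such that
$$\sum_{k=1}^K\mathbb E\int\kappa\,\min\{1,|\hat g_k-g_k|\}\,d\bar Q\to0,\qquad
\frac1J\sum_{r=1}^R\mathbb E\min\{1,|\hat\beta_r-b_r|\}\to0 .$$

The models need to settle only on photos that identify their zone. The second sum has one term per region but is divided by the number of zones, so the slopes need to settle only in small regions.

## 5 Results

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for either coefficient.*

*(a) Whatever the zone sizes, bounded or not,*
$$\frac1J\sum_jd_{\rm BL}(H_j,H_j')\to0 .$$

*(b) Suppose also that $\min_jn_j\to\infty$ and that $\min_j\mathrm{Var}_j(Y)$ is bounded away from zero. Then $\hat\lambda_Z-\lambda_Z\to0$ and $\hat\sigma_Z^2-\sigma_Z^2(\lambda_Z)\to0$ in probability, and*
$$\frac1J\sum_j\sup_t\big|\Pr(T_j\le t)-\Phi(t)\big|\to0. \tag{1}$$
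*For the foldwise coefficient, $\sigma_j^2(\lambda_j)=\min_\lambda\sigma_j^2(\lambda)\le\mathrm{Var}_j(Y)$.*

*(c) If in addition $J\to\infty$, then $\sup_t|J^{-1}\sum_j\mathbf 1\{T_j\le t\}-\Phi(t)|\to0$ in probability. In particular, the realized fraction of zones covered by the intervals $\hat\theta_j\pm z_{1-\alpha/2}\hat\sigma_j/\sqrt{n_j}$ tends to $1-\alpha$.*

To recover Theorem 1 of Li et al., apply (b) to a single zone and absorb the other zones into the seed. They assume that the models converge in mean square, the slopes converge, and the limiting control function $f^*$ has positive variance. This gives Assumption 2 and the moment condition. It also gives $\hat d_j-(1+\rho_j)\mathrm{Var}_j(f^*)\to0$ in probability, by (11) below, so Assumption 1 holds. Then $\lambda_j$ and $\sigma_j^2(\lambda_j)$ converge to their limiting coefficient and variance. The remaining case $\mathrm{Var}_j(Y)=0$ is trivial.

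With many zones, Assumption 2 can hold without restricting the algorithms at all.

**Corollary 1.** *If $\int\kappa\,d\bar Q\to0$ and $R/J\to0$, then Assumption 2 holds for all photo models and all slopes. The first condition holds almost surely as $J\to\infty$ if the zones are the first $J$ of an i.i.d. sequence whose photo laws have jointly measurable densities with respect to a common $\sigma$-finite measure.*

The relation between photos and yields may differ arbitrarily between zones, and the covariates may identify the zone exactly, as coordinates do. The oracle variance is that of the models actually fitted, and it may remain random in the limit.

The corollary also permits choosing a checkpoint or learning rate from a fixed finite list using the held-out folds, as Li et al. do in their experiments. List the candidates as coordinates of $\hat g_k$, and let the slope put zero weight on those not chosen.

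Our second theorem shows that both conditions of the corollary are necessary. It also shows that $\kappa$ determines exactly on which photos the models can be left unrestricted.

**Theorem 2.** *Suppose $\min_jn_j\to\infty$, the $\rho_j$ lie in a fixed compact subset of $(0,\infty)$, and there is at least one covariate. Let $g$ be a nonrandom real function, and suppose $|Y|,|X|,|g|\le1$. For a fixed $c_0>0$, suppose that in every zone $\mathrm{Cov}_j(Y,g(V))\ge c_0$ and the covariance matrix of $(Y,g(V),X)$ has all eigenvalues at least $c_0$. Let $\mathcal H$ be a measurable set of photos, which may change along the sequence. For either coefficient, the following are equivalent.*

*(i) The limit (1) holds for all uniformly bounded photo models that equal $g$ outside $\mathcal H$, and all slopes, for which Assumption 1 holds.*

*(ii) $\int_{\mathcal H}\kappa\,d\bar Q\to0$ and $R/J\to0$.*

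The average over zones in (1) cannot be replaced by a maximum. Take identical zones satisfying the hypotheses of Theorem 2, so that $\kappa=1/J\to0$, and apply the second construction of Appendix C to zone 1 alone. Both assumptions hold, but $T_1$ is not asymptotically standard normal.

Finally, the choice of coefficient matters once the models may disagree. Take equal folds, $\rho_j=1/4$, and $f_{jk}=s+e_k$. Let the $e_k$ be centered, sum to zero, and have average variance $3\mathrm{Var}_j(s)$. The pooled coefficient tends to $c_j/(2\mathrm{Var}_j(s))$, and the resulting variance is
$$\mathrm{Var}_j(Y)+\frac{c_j^2}{16\,\mathrm{Var}_j(s)} .$$
The intervals remain valid, but they are longer than those that ignore the photos. By Theorem 1(b), the foldwise coefficient never has this asymptotic loss.

## 6 Summary and discussion

Sharing one photo model among many overlapping zones makes cross-fitted inference valid without convergence or stability of the model. The relevant condition concerns the data, namely whether a photo identifies its zone. This gives a statistical reason to standardize cameras and photo protocols across zones.

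Theorem 1(a) says that reusing the training data has no asymptotic effect in small zones. It does not make their estimates normal, nor remove the finite-sample cost of estimating $\lambda$ studied by Mani et al. (2025). Our key inequality, Lemma 3, holds in finite samples, but its exponent deteriorates quickly with $K$. It does not give useful numerical bounds for a few hundred zones, and the optimal rate remains open. Our results also do not subsume those of Fava (2026), which apply to a single sample.

## Appendix A: Decoupling the folds

The usual proof replaces the fitted models by their limits, which need not exist here. We instead replace the folds by independent copies, one at a time. Each model sees every fold but its own, as in the communication problems of Babai, Nisan, and Szegedy (1992). We borrow their device of applying Cauchy–Schwarz and duplicating one input at each step. We also condition on a random set of zones, in the spirit of Montanari (2008).

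In this appendix a *model* is a measurable map $g$ from photos to $[-M,M]^p$. Call a real measurable function $h(o,z)$, with $z\in[-M,M]^p$, *smooth* if it and each of its partial derivatives in $z$, of every order, is bounded in $(o,z)$. Write $h_g(O)=h(O,g(V))$. Fix a collection of disjoint *units* $u$, each consisting of one or two zones. We use two kinds of function of a model.

- A *moment functional* is $\Gamma_u(g)=\Psi_u\big((P_jh^{j\ell}_g)_{j\in u,\,\ell\le L}\big)$, where the $h^{j\ell}$ are smooth and $\Psi_u$ is complex valued, bounded and Lipschitz.
- A *block factor* is $\phi_{uk}(g)=\exp\big(i\sum_{j\in u}\mathbb G_{jk}h^{j}_g\big)$, where the $h^j$ are smooth and may depend on $k$. Its expectation for nonrandom $g$ is $\bar\phi_{uk}(g)$.

Both kinds are closed under products and complex conjugation. All defining bounds are uniform over units. Constants $C$ depend only on these bounds and on $K,L,M,p$. They do not depend on $J$, the sample sizes, the laws $P_j$, or the training algorithm.

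Fix a nonrandom model $g^\circ$. For a random model $G$, put
$$\delta(G)=\mathbb E\int\kappa\,|G-g^\circ|^2\,d\bar Q\ \le\ 4M^2p .$$

**Lemma 1.** *The function $\bar\phi_{uk}$ is a moment functional, with bounds independent of the block sizes.*

*Proof.* By independence it suffices to treat one zone, with block size $m$. Let
$$r(y)=m\big(e^{iy/\sqrt m}-1-iy/\sqrt m\big),\qquad a=P_jh_g,\qquad b=P_j\,r(h_g).$$
Since $r(0)=r'(0)=0$ and $r''(y)=-e^{iy/\sqrt m}$, the real and imaginary parts of $r\circ h$ are smooth, uniformly in $m\ge1$. Moreover,
$$\bar\phi_{uk}(g)=\Big\{e^{-ia/\sqrt m}\Big(1+\frac{ia}{\sqrt m}+\frac bm\Big)\Big\}^m=\Big(1+\frac xm\Big)^m,\qquad
x=\int_0^ase^{-is/\sqrt m}\,ds+be^{-ia/\sqrt m}.$$
The maps $(a,b)\mapsto x$ and $x\mapsto(1+x/m)^m$ are bounded and Lipschitz on bounded sets, uniformly in $m$. Composing with the projection onto a box containing all possible $(a,b)$ gives the required $\Psi_u$. ∎

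The next lemma shows that a single model cannot be tailored to many overlapping zones.

**Lemma 2.** *Let $\epsilon_u$ be independent uniform signs, and let $G$ be a random model that may depend on them arbitrarily. Then*
$$\frac1J\sum_u\mathbb E[\epsilon_u\operatorname{Re}\Gamma_u(G)]\le C\,\delta(G)^{1/3}.$$

*Proof.* For $\tau>0$, let $\mathcal C$ be the set of models with $\int\kappa|g-g^\circ|^2d\bar Q\le\tau^2$. Subtracting $\Gamma_u(g^\circ)$ does not change the left side. By Markov's inequality, that side is at most
$$\mathbb E\sup_{g\in\mathcal C}\frac1J\sum_u\epsilon_u\operatorname{Re}\{\Gamma_u(g)-\Gamma_u(g^\circ)\}+C\delta(G)/\tau^2. \tag{2}$$
Here we used that the supremum is nonnegative.

Corollary 4 of Maurer (2016) states that, for any set of arrays $(x_u)$ of Euclidean vectors and any real $\Lambda$-Lipschitz functions $\psi_u$,
$$\mathbb E\sup_x\sum_u\epsilon_u\psi_u(x_u)\le\sqrt2\,\Lambda\,\mathbb E\sup_x\sum_{u,\ell}\epsilon_{u\ell}x_{u\ell},$$
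with independent uniform signs $\epsilon_{u\ell}$. So the first term of (2) is at most $C$ times a sum of $L$ terms of the form
$$\mathbb E\sup_{g\in\mathcal C}\frac1J\sum_j\epsilon_jP_j(h^j_g-h^j_{g^\circ})
=\mathbb E\sup_{g\in\mathcal C}\int\{S(v,g(v))-S(v,g^\circ(v))\}\,\bar Q(dv). \tag{3}$$
The sums run over zones that belong to a unit, and
$$S(v,z)=\sum_j\epsilon_j\pi_j(v)\,\mathbb E_{P_j}[h^j(O,z)\mid V=v].$$

Independence of the signs gives $\mathbb E|\partial_z^\alpha S(v,z)|^2\le C_\alpha\kappa(v)$ for each multi-index $\alpha$. For a smooth function $F$ on the cube, the fundamental theorem of calculus in each coordinate gives
$$\sup|F|^2\le C\sum_{\alpha\in\{0,1\}^p}\int|\partial^\alpha F|^2 .$$
Hence $W(v)=\sup_z|\nabla_zS(v,z)|$ satisfies $\mathbb EW(v)^2\le C\kappa(v)$. By Cauchy–Schwarz, (3) is at most
$$\mathbb E\sup_{g\in\mathcal C}\int|g-g^\circ|\,W\,d\bar Q\le\tau\Big(\int\frac{\mathbb EW^2}{\kappa}\,d\bar Q\Big)^{1/2}\le C\tau .$$
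Taking the infimum of $C\tau+C\delta(G)/\tau^2$ over $\tau>0$ proves the lemma. ∎

**Lemma 3.** *Let $D_{uk}$ be fold $k$ of the zones in $u$, let $D_k=(D_{uk})_u$, and let $\omega$ be independent of these data. Let $G$ be a model computed from $(\omega,D_1,\dots,D_K)$. Suppose that each $\phi_{uk}$ involves only coordinates of $G$ that are computed without $D_k$. Then, with $\gamma_K=2^{-K}/3$,*
$$\frac1J\sum_u\Big|\mathbb E\Big[\Gamma_u(G)\Big\{\prod_{k=1}^K\phi_{uk}(G)-\prod_{k=1}^K\bar\phi_{uk}(G)\Big\}\Big]\Big|\le C\,\delta(G)^{\gamma_K}.$$

*Proof.* We use induction on $K$, for all $p$, $L$ and defining bounds at once. The case $K=0$ is trivial. Write $\delta=\delta(G)$ and
$$F_u=\Gamma_u(G)\prod_{k<K}\phi_{uk}(G),\qquad \tilde\phi_u=\phi_{uK}(G)-\bar\phi_{uK}(G),\qquad a_u=\mathbb E[F_u\tilde\phi_u].$$
It suffices to show that
$$\frac1J\sum_u|a_u|^2\le C\delta^{\gamma_{K-1}}. \tag{4}$$
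Indeed, replacing $\phi_{uK}$ by $\bar\phi_{uK}$ then costs at most $C\delta^{\gamma_K}$, by Cauchy–Schwarz. By Lemma 1, $\Gamma_u\bar\phi_{uK}$ is a moment functional. The induction hypothesis, with $D_K$ absorbed into $\omega$, therefore handles the other folds.

For a set $A$ of units, let $\mathcal F_A$ be generated by $\omega$, by $D_1,\dots,D_{K-1}$, and by $(D_{uK})_{u\in A}$. Put
$$\mathcal E_u(A)=\mathbb E\big|\mathbb E[F_u\mid\mathcal F_A]\big|^2 .$$
The coordinates of $G$ in $\tilde\phi_u$ are computed without $D_K$. So $\tilde\phi_u$ is $\mathcal F_{A\cup\{u\}}$-measurable, has conditional mean zero given $\mathcal F_{A\setminus\{u\}}$, and has second moment at most one. Thus
$$a_u=\mathbb E\big[\tilde\phi_u\big(\mathbb E[F_u\mid\mathcal F_{A\cup\{u\}}]-\mathbb E[F_u\mid\mathcal F_{A\setminus\{u\}}]\big)\big].$$
Cauchy–Schwarz and orthogonality give $|a_u|^2\le\mathcal E_u(A\cup\{u\})-\mathcal E_u(A\setminus\{u\})$. Now take $A=\{u:\epsilon_u=1\}$ for uniform signs independent of each other and of the data. Averaging gives
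$$|a_u|^2\le2\,\mathbb E[\epsilon_u\mathcal E_u(A)]. \tag{5}$$

To evaluate $\mathcal E_u(A)$, fix $A$ and let $D_K^*$ be an independent copy of $D_K$. Let $G^A$ be the model obtained after replacing $D_{uK}$ by $D^*_{uK}$ for every $u\notin A$. The models $G$ and $G^A$ are conditionally i.i.d. given $\mathcal F_A$, and $F_u$ depends on $D_K$ only through $G$. Therefore
$$\mathcal E_u(A)=\mathbb E\Big[\Gamma_u(G)\overline{\Gamma_u(G^A)}\prod_{k<K}\phi_{uk}(G)\overline{\phi_{uk}(G^A)}\Big].$$
This expression has the form in the lemma, with $K-1$ folds, model $(G,G^A)$, and $(\omega,D_K,D_K^*)$ in place of $\omega$. Its $k$th factor still involves only coordinates computed without $D_k$. Relative to $(g^\circ,g^\circ)$, we have $\delta((G,G^A))=2\delta$.

By induction and Lemma 1, there are moment functionals $\tilde\Gamma_u$, not depending on $A$, such that for every fixed $A$,
$$\frac1J\sum_u\big|\mathcal E_u(A)-\mathbb E\tilde\Gamma_u(G,G^A)\big|\le C\delta^{\gamma_{K-1}} .$$
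Insert this in (5), and apply Lemma 2 to $(G,G^A)$ with $A$ random. We obtain
$$\frac1J\sum_u|a_u|^2\le C\delta^{\gamma_{K-1}}+\frac2J\sum_u\mathbb E[\epsilon_u\operatorname{Re}\tilde\Gamma_u(G,G^A)]\le C\delta^{\gamma_{K-1}}+C\delta^{1/3}.$$
Since $\delta$ is bounded, (4) follows. ∎

## Appendix B: Proof of Theorem 1

Write $U_j\simeq U_j'$ if $J^{-1}\sum_jd_{\rm BL}(U_j,U_j')\to0$. Let $\xi_k=(Y,\hat g_k(V),X)$, and let $\Xi_j$ collect
$$\mathbb G_{jk}\xi_k,\qquad P_j\xi_k,\qquad \mathbb P_{jk}\xi_k\xi_k^\top,\qquad P_j\xi_k\xi_k^\top,\qquad k=0,\dots,K .$$
If $J\to\infty$, let $B$ be any $\{0,1\}$-valued function of the original data and seed. Otherwise let $B=0$. This variable is needed only for part (c). Put $\Theta_j=(\Xi_j,\hat\beta_{r(j)},B)$ and $\Theta_j'=(\Xi_j',\hat\beta_{r(j)},B)$. Steps 1–3 show that
$$\Theta_j\simeq\Theta_j'. \tag{6}$$

**Step 1: truncation.** Clip every coordinate of $\xi$ to $[-M,M]$. Define $\xi_k^M$ and $\Xi_j^M$ from the clipped variables, averaging the clipped models when $k=0$. Let
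$$e_k=P_Z|\xi_k-\xi_k^M|^2\le P_Z\big(|\xi|^2\mathbf 1\{|\xi|>M\}\big),\qquad s_k=P_Z\big(|\xi_k|^2+|\xi_k^M|^2\big)\le2P_Z|\xi|^2 .$$
Assumption 1 implies $P_Z|\xi|^2=O_p(1)$.

Condition on $Z$, the seed, and the data used to compute $\hat g_k$. Block $k$ is then i.i.d. from $P_Z$. Its part of $\Xi_Z$ has conditional expected norm at most $C(1+s_k)$. By Cauchy–Schwarz, its part of $\Xi_Z-\Xi_Z^M$ has conditional expected norm at most $C\sqrt{e_k}(1+\sqrt{s_k})$. In these two bounds $C$ does not depend on $M$. Hence $\Theta_Z$ is tight, and
$$\lim_{M\to\infty}\limsup\ \mathbb E\min\{1,|\Xi_Z-\Xi_Z^M|\}=0. \tag{7}$$
The same conclusions hold for the fresh sample.

**Step 2: single zones and pairs.** Fix $M$ and a vector $t$. Let $F_j=\exp(it^\top\Xi_j^M)$, and define $F_j'$ likewise. Let $G$ and $g^\circ$ be the clipped versions of $(\hat g_1,\dots,\hat g_K)$ and $(g_1,\dots,g_K)$. Assumption 2 gives $\delta(G)\to0$.

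Since $\mathbb P_{jk}=P_j+m_{jk}^{-1/2}\mathbb G_{jk}$, the variable $F_j$ is a moment functional times one block factor for each $k=0,\dots,K$, all evaluated at $G$. For $k\ge1$, the $k$th factor involves only the model $\hat g_k$. Unlabeled and fresh blocks are independent of the labeled data and seed, so integrating them out produces moment functionals, by Lemma 1. Lemma 3 with single zones as units gives
$$\frac1J\sum_j|\mathbb E(F_j-F_j')|\to0. \tag{8}$$

For $j\ne l$, let $\varepsilon_{jl}=\big|\mathbb E[(F_j-F_j')\overline{(F_l-F_l')}]\big|$. Take any collection of disjoint pairs as units, absorbing unpaired zones into $\omega$. Expand $\varepsilon_{jl}$ into four products and integrate out their unlabeled and fresh blocks. Lemma 3 compares the expectation of each product with the same quantity $\mathbb E[F_j'\overline{F_l'}]$, and these four reference terms cancel. Thus
$$\frac1J\sum_{\text{pairs }\{j,l\}}\varepsilon_{jl}\le C\delta(G)^{\gamma_K},$$
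uniformly over the collection of pairs.

Now partition the zones into groups $S$, and let $\varepsilon_S=\sum_{j,l\in S,\,j\ne l}\varepsilon_{jl}$. A uniformly random maximal pairing of $S$ contains each pair with probability at least $1/|S|$. Averaging the last display over such pairings gives $J^{-1}\sum_S\varepsilon_S/|S|\to0$.

Let $\zeta_S$ be arbitrary complex random variables with $|\zeta_S|\le2$. For suitable constants $\alpha_j$ of modulus one,
$$\sum_{j\in S}|\mathbb E[\zeta_S(F_j-F_j')]|=\mathbb E\Big[\zeta_S\sum_{j\in S}\alpha_j(F_j-F_j')\Big]\le(\mathbb E|\zeta_S|^2)^{1/2}\,(4|S|+\varepsilon_S)^{1/2}.$$
Summing over groups and using Cauchy–Schwarz with $\sum_S|S|=J$, we get
$$\frac1J\sum_S\sum_{j\in S}|\mathbb E[\zeta_S(F_j-F_j')]|\le2\Big(\frac1J\sum_S\mathbb E|\zeta_S|^2\Big)^{1/2}+o(1). \tag{9}$$

**Step 3: the slopes.** For a fixed vector $s$ and number $a$, write
$$e^{iaB}e^{is^\top\hat\beta_r}=e^{iaB}\big(e^{is^\top\hat\beta_r}-e^{is^\top b_r}\big)+e^{is^\top b_r}e^{iaB}.$$
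For the first term, apply (9) with the regions as groups. The bound tends to zero by Assumption 2. In the second term, $e^{is^\top b_r}$ is a constant of modulus one. We use (8) if $B=0$, and (9) with a single group if $J\to\infty$. Removing the truncation by (7), we conclude that for every vector $t$,
$$\frac1J\sum_j\big|\mathbb Ee^{it^\top\Theta_j}-\mathbb Ee^{it^\top\Theta_j'}\big|\to0 .$$

Let $\mathcal N$ be an independent standard normal vector. Smoothing by $\tau\mathcal N$ and applying Fourier inversion on the ball of radius $M$ gives
$$\begin{aligned}d_{\rm BL}(\Theta_j,\Theta_j')\le{}&2\tau\,\mathbb E|\mathcal N|+\Pr(|\Theta_j+\tau\mathcal N|>M)+\Pr(|\Theta_j'+\tau\mathcal N|>M)\\&+C_M\int\big|\mathbb Ee^{it^\top\Theta_j}-\mathbb Ee^{it^\top\Theta_j'}\big|\,e^{-\tau^2|t|^2/2}\,dt .\end{aligned}$$
Average over $j$. The integral tends to zero by dominated convergence. Letting $M\to\infty$, using tightness, and then letting $\tau\to0$ proves (6).

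**Step 4: part (a).** Define
$$L_j(\lambda)=\sum_{k=1}^K\sqrt{w_{jk}}\,\mathbb G_{jk}(Y-\lambda f_{jk})+\sqrt{\rho_j}\,\lambda\,\mathbb G_{j0}f_{j0}.$$
Since $f_{j0}$ is the average of $f_{j1},\dots,f_{jK}$,
$$\sqrt{n_j}(\hat\theta_j-\theta_j)=L_j(\hat\lambda_j)-\hat\lambda_j\sum_{k=1}^K\sqrt{n_j}\,(w_{jk}-1/K)\,P_jf_{jk}, \tag{10}$$
and $\sqrt{n_j}\,|w_{jk}-1/K|\le n_j^{-1/2}$.

Let $\nu_j$ be the denominator of $\hat\lambda_j$. It is a polynomial in $\Theta_j$, and by (10), $H_j$ is a polynomial in $\Theta_j$ and $1/\nu_j$. The degrees and coefficients are uniformly bounded. Total variance is at least within-block variance, so for either coefficient $\nu_j\ge\hat d_j/C$. Hence $\nu_Z$ is bounded away from zero in probability.

Choose uniformly Lipschitz cutoffs $\chi_j$ with values in $[0,1]$. Let them equal one on $\{|\Theta_j|\le M,\ \nu_j\ge1/M\}$ and vanish outside $\{|\Theta_j|\le2M,\ \nu_j\ge1/(2M)\}$. For a bounded Lipschitz test function $\varphi$, the product $\chi_j\varphi(H_j,B)$ is a bounded Lipschitz function of $\Theta_j$, with constant depending on $M$ but not on $j$. So (6) applies to it and to $\chi_j$.

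The average of $\mathbb E(1-\chi_j)$ is asymptotically as small as we wish for large $M$. By (6), the same is true for the fresh sample. Therefore $(H_j,B)\simeq(H_j',B)$, which proves (a).

**Step 5: parts (b) and (c).** Suppose $\min_jn_j\to\infty$. Conditional Chebyshev inequalities for the clipped variables, together with Step 1, give
$$(\mathbb P_{Zk}-P_Z)\xi_k=o_p(1),\qquad(\mathbb P_{Zk}-P_Z)\xi_k\xi_k^\top=o_p(1). \tag{11}$$
This uses only the moment condition and the growth of the blocks, and it also holds for the fresh sample. Since $\nu_Z$ is bounded away from zero in probability, $\lambda_Z=O_p(1)$. Both $\hat\lambda_Z$ and $\hat\lambda_Z'$ equal $\lambda_Z+o_p(1)$, and both variance estimates equal $\sigma_Z^2(\lambda_Z)+o_p(1)$.

Convexity of the variance and $w_{jk}\ge1/(2K)$ give, for every $\lambda$,
$$\sigma_j^2(\lambda)\ge\tfrac12\mathrm{Var}_j(Y-\lambda f_{j0})+\rho_j\mathrm{Var}_j(\lambda f_{j0})\ge\tfrac12\min\{\tfrac12,\rho_j\}\,\mathrm{Var}_j(Y). \tag{12}$$
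The cutoff argument of Step 4, now applied to division by $\hat\sigma_j$, shows that $(T_j,B)\simeq(T_j',B)$. Also, (10) gives $T_Z'=L_Z'(\lambda_Z)/\sigma_Z(\lambda_Z)+o_p(1)$.

Condition on $Z$, the original data and the seed. The leading term is then a sum of at most $Cn_Z$ independent centered variables with total variance one. Each is bounded by $\Lambda n_Z^{-1/2}(1+|\xi|)$, where $\xi$ is evaluated at a fresh field and $\Lambda=O_p(1)$ is fixed by the conditioning. The Lindeberg sum at level $\eta>0$ is at most
$$C\Lambda^2P_Z\big[(1+|\xi|)^2\,\mathbf 1\{\Lambda(1+|\xi|)>\eta\sqrt{n_Z}\}\big],$$
which tends to zero in probability by Assumption 1. By the Lindeberg–Feller theorem, the conditional law converges in probability to the standard normal law.

Thus $(T_j,B)\simeq(\mathcal N,B)$, with $\mathcal N$ an independent standard normal variable. Approximating indicators of half-lines by Lipschitz functions gives
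$$\frac1J\sum_j\sup_t\big|\Pr(T_j\le t,B=b)-\Phi(t)\Pr(B=b)\big|\to0,\qquad b=0,1. \tag{13}$$
Taking $B=0$ proves (1). The last claim of (b) holds because $c_j/d_j$ minimizes the quadratic $\sigma_j^2(\lambda)$.

For (c), fix $t$, let $\hat F(t)=J^{-1}\sum_j\mathbf 1\{T_j\le t\}$, and take $B=\mathbf 1\{\hat F(t)>\Phi(t)\}$. By (13),
$$\mathbb E|\hat F(t)-\Phi(t)|=\frac1J\sum_j\mathbb E\big[(2B-1)(\mathbf 1\{T_j\le t\}-\Phi(t))\big]\to0 .$$
Monotonicity of $\hat F$ and continuity of $\Phi$ make the convergence uniform in $t$. ∎

## Appendix C: Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* The two expressions in Assumption 2 are at most $K\int\kappa\,d\bar Q$ and $R/J$. For the second claim, let $q_j$ be the densities with respect to the common measure $\mu$. Then
$$\int\kappa\,d\bar Q\le a_J:=\frac1J\int\max_{j\le J}q_j\,d\mu .$$
For every $M$,
$$\frac1J\,\mathbb E\max_{j\le J}q_j(v)\le\frac MJ+\mathbb E\big[q_1(v)\mathbf 1\{q_1(v)>M\}\big].$$
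So the left side tends to zero for $\mu$-almost every $v$. It is dominated by the integrable function $\mathbb Eq_1(v)$, and hence $\mathbb Ea_J\to0$. Changing one density changes $a_J$ by at most $1/J$. The bounded differences inequality gives $\Pr(a_J>\mathbb Ea_J+\eta)\le e^{-2J\eta^2}$, and the Borel–Cantelli lemma finishes the proof. ∎

*Proof of Theorem 2.* If (ii) holds, then Assumption 2 holds with $g_k=g$, and Theorem 1 gives (i). If (ii) fails, we pass to a subsequence on which, for some $a>0$, either $R/J\ge a$ or $\int_{\mathcal H}\kappa\,d\bar Q\ge2a$. We give a construction for each case.

In both constructions the models and slopes are uniformly bounded, and $f_{j2}$ is either $g$ or the first covariate. Thus $d_j$ is bounded below and Assumption 1 holds. Put $T_j^*=L_j(\lambda_j)/\sigma_j(\lambda_j)$. By (10), (12) and conditional Chebyshev inequalities, $\mathbb E(T_j^*)^2\le C$ and $T_j-T_j^*\to0$ in probability, uniformly in $j$.

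It suffices to bound $\mathbb ET_j^*$ below by a positive constant on a fixed positive fraction of zones. Indeed, if (1) held, then $T_j^*$ would be asymptotically standard normal along some sequence of these zones. Uniform integrability would then force $\mathbb ET_j^*\to0$.

We use the following consequence of Hölder's inequality for a centered variable $U$:
$$\mathbb EU_+=\tfrac12\mathbb E|U|\ge\frac{(\mathbb EU^2)^{3/2}}{2(\mathbb EU^4)^{1/2}}. \tag{14}$$
Let $\lambda_j^0$ and $\sigma_j^0$ be the values of $\lambda_j$ and $\sigma_j(\lambda_j)$ when every $f_{jk}$ equals $g$. The hypotheses give $\lambda_j^0\ge c_1$ for a constant $c_1>0$.

**First construction: $R/J\ge a$.** Set every $\hat g_k=g$, and pick one zone $j$ in each region. Let $U_0$ and $U_1$ be the values of $T_j^*$ under the slopes that select $g$ and the first covariate, respectively. Both are centered normalized sums of bounded independent variables, so their fourth moments are bounded.

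In the labeled part of $U_1-U_0$, the coefficient of $g$ is $\lambda_j^0/\sigma_j^0$. The eigenvalue condition therefore bounds $\mathrm{Var}(U_1-U_0)$ below. Let the region use whichever slope gives the larger value. Then $\mathbb ET_j^*=\mathbb E(U_1-U_0)_+$, which is bounded below by (14) in at least $aJ$ zones.

**Second construction: $\int_{\mathcal H}\kappa\,d\bar Q\ge2a$.** Let every slope select the photo prediction. Partition $\mathcal H$ into sets $A_j$ according to the smallest index maximizing $\pi_j(v)$. Then
$$\frac1J\sum_jQ_j(A_j)=\int_{\mathcal H}\max_j\pi_j\,d\bar Q\ge2a .$$
Hence $\mathcal J_0=\{j:Q_j(A_j)\ge a\}$ has at least $aJ$ elements.

For $j\in\mathcal J_0$, let $u_j=(2+g)\mathbf 1_{A_j}$. If $v\in A_j$, then $|u_j(v)-u_j(v')|\ge|g(v)-g(v')|/2$ for every $v'$. With $V,V'$ independent from $Q_j$, it follows that
$$\mathrm{Var}_j(u_j)\ge\tfrac18\,\mathbb E\big[\mathbf 1_{A_j}(V)\,(g(V)-g(V'))^2\big]\ge ac_0/8 .$$

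Let $\lambda_j^1$ and $\sigma_j^1$ be the values of $\lambda_j$ and $\sigma_j(\lambda_j)$ when the first model is $g+Mu_j$ and the others are $g$. For large $M$, the numerator of $\lambda_j^1$ is $O(M)$ and its denominator is at least a constant times $M^2$. Fix $M$ so that $|\lambda_j^1|\le c_1/2$ for all $j\in\mathcal J_0$.

Put $\psi_j^s=(Y-\lambda_j^sg)/\sigma_j^s$ for $s=0,1$. The $\lambda_j^s$ are bounded, the $\sigma_j^s$ are bounded above and below, and
$$\frac{\lambda_j^1-\lambda_j^0}{\sigma_j^1}=\Big(\frac{\lambda_j^1}{\sigma_j^1}-\frac{\lambda_j^0}{\sigma_j^0}\Big)-\lambda_j^0\Big(\frac1{\sigma_j^1}-\frac1{\sigma_j^0}\Big).$$
The left side is bounded away from zero, so the coefficients of $Y$ and $g$ in $\psi_j^1-\psi_j^0$ cannot both be small. By the eigenvalue condition and (14), the variable $U_j=\mathbb G_{j2}(\psi_j^1-\psi_j^0)$ satisfies $\mathbb E(U_j)_+\ge c_2$ for a constant $c_2>0$. Let $s_j=\mathbf 1\{U_j>0\}$.

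We next limit the interference between zones. Retain each element of $\mathcal J_0$ independently with probability $\eta$, obtaining a set $\mathcal J_1$. Call $j\in\mathcal J_1$ *isolated* if
$$\sum_{l\in\mathcal J_1\setminus\{j\}}Q_j(A_l)\le2\eta .$$
This sum has mean at most $\eta$ and is independent of whether $j$ is retained. By Markov's inequality, each $j\in\mathcal J_0$ is retained and isolated with probability at least $\eta/2$. We can therefore fix a nonrandom $\mathcal J_1$ with at least $a\eta J/2$ isolated zones. Define
$$\hat g_1=g+M\sum_{l\in\mathcal J_1}s_lu_l,\qquad \hat g_k=g\quad(k\ge2).$$
These models are bounded and equal $g$ outside $\mathcal H$, and $\hat g_1$ uses only fold 2.

In an isolated zone, $\hat g_1$ differs from $g+Ms_ju_j$ on a set of probability at most $2\eta$. Hence $(\lambda_j,\sigma_j(\lambda_j))$ is within $C\eta$ of $(\lambda_j^{s_j},\sigma_j^{s_j})$, with $C$ independent of $\eta$. Given fold 2 of all zones, every term of $T_j^*$ other than that of block 2 has mean zero. Therefore
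$$\mathbb ET_j^*\ge\sqrt{w_{j2}}\;\mathbb E\big[\mathbb G_{j2}\psi_j^0+s_jU_j\big]-C\eta\ge\frac{c_2}{\sqrt{2K}}-C\eta .$$
For a small fixed $\eta$, this is a positive constant on a fraction at least $a\eta/2$ of the zones. So (1) fails. ∎
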